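# Capacity Perturbations Can Make the Stochastic Gradients Explode in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large the stochastic gradients in the pricing algorithm of Kunnumkal and Topaloglu (2010) can be. The algorithm differentiates a simulation in which each flight leg receives a random amount of extra capacity, at most $\epsilon$, at each of $\tau$ time periods. The known bound on its gradients is exponential in $\tau$. We show that the exponential growth is real and that the perturbations cause it. On a symmetric, overloaded network with four legs and three-leg itineraries, for all small $\epsilon>0$, the gradient exceeds $e^{c\tau}$ with probability $1-O(e^{-c\epsilon^2\tau})$, although its mean is $O(\tau^2)$. The rate $c$ does not depend on $\epsilon$. On a related instance with time dependent arrivals and capped fares, the algorithm with its usual starting point and step sizes spends exponentially many iterations at prices that earn an arbitrarily small fraction of the optimal revenue. In contrast, the gradients are $O(\tau^2)$ whenever every itinerary uses at most two legs. For independent customers whose reservation prices have densities of bounded variation, dropping the perturbations keeps the gradients unbiased and makes them $O(\tau)$ on any fixed network.

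Simulation is an attractive way to tune the controls of an airline network, because one sample path yields a derivative with respect to every control. The simulated revenue has to be smoothed first. A common step is to perturb the remaining leg capacities by small random amounts, so that two legs never become binding at once. These perturbations are usually regarded as harmless, since they barely change the capacities.

In this paper, we examine their effect on the derivatives. Kunnumkal and Topaloglu (2010) add a uniform amount from $[0,\epsilon]$ to each leg at each time period and optimize the prices by stochastic approximation. Their convergence proof bounds the stochastic gradients by a quantity of order $(4|\mathcal L|)^{\tau}$, where $|\mathcal L|$ is the number of legs and $\tau$ is the number of time periods. Any finite bound suffices for that proof, and this one looks like the by-product of a crude induction. We ask whether the gradients can actually grow exponentially.

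They can. Without perturbations, a leg that sells out stays sold out and affects the gradient once. With perturbations, it reopens at every time period. The amounts that it then sells are negligible, but the chain rule does not depend on their size. If an itinerary uses three legs, then a change in the capacity of one leg is passed on to two others, and these changes can multiply.

Proving that they do multiply raises two difficulties. First, the chain rule produces a product of singular matrices with entries of both signs, so the changes can cancel. We rule this out by arithmetic. After rescaling, the derivatives with respect to the capacities are integers that are always congruent to one modulo three, and a certain pattern of six time periods adds a factor of two to all of them. A nonzero multiple of $2^N$ is at least $2^N$ in absolute value, so it is enough to count the patterns. Second, the matrices are selected by the state of the network and are not independent. We use a drift argument to show that the pattern recurs at a rate that does not depend on $\epsilon$.

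Kunnumkal and Topaloglu (2010) credit the use of capacity perturbations to van Ryzin and Vulcano (2008), and their gradient bound follows the argument that Topaloglu (2008) gives for bid prices. Kunnumkal and Topaloglu (2011) show that perturbations are unnecessary in a model with overbooking. These papers establish asymptotic convergence. We are not aware of an earlier lower bound on the size of the gradients in this literature. Our results concern the pricing algorithm only, as the other algorithms use different decision functions.

Exploding sample path derivatives are well known for chaotic systems. Lea, Allen and Haine (2000) observe them in climate sensitivity analysis, and Parmas, Rasmussen, Peters and Doya (2018) and Metz, Freeman, Schoenholz and Kachman (2021) observe them in policy search. Burger, Kofler, Heinrich and Gerland (2026) relate the variance of a smoothed gradient estimator to a Lyapunov exponent. He (2026) proves exponential variance for a feedback system under the assumption that the stage gains exceed one and do not cancel. In our setting, the absence of cancellation is what has to be proved. The criterion of Furstenberg (1963) for the growth of random products concerns independent invertible matrices and does not apply. Products of oblique projections like ours also underlie the Lipschitz theory of the Skorokhod map in Dupuis and Ishii (1991).

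Our contributions are as follows. 1) On a symmetric network with four legs and small $\epsilon>0$, the gradient is exponential in $\tau$ with probability tending to one when demand exceeds capacity. It is exponential in $\sqrt\tau$ with probability bounded away from zero when the two are balanced. 2) In the first case, the expected norm of the gradient stays exponential if we move the prices slightly, add rarely requested itineraries, or let $\epsilon$ be exponentially small at a low enough rate. 3) On an instance with time dependent arrivals and capped fares, the algorithm fails for exponentially many iterations. 4) We replace the exponential bound by one that is polynomial in $\tau$ when itineraries use at most two legs or when the perturbations are dropped. Thus, three legs per itinerary is the exact threshold for the explosion.

Section 1 describes the model and the algorithm. Section 2 gives the arithmetic argument. Section 3 establishes the exponential growth, and Section 4 shows its effect on the algorithm. Section 5 gives the polynomial bounds. Section 6 concludes.

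## 1 Problem Formulation

We use the smoothed model of Kunnumkal and Topaloglu (2010). The sets of legs and itineraries are $\mathcal L$ and $\mathcal J$. Itinerary $j$ uses the legs in $\mathcal L_j$, and $a_j$ is the incidence vector of this set. Its price $p_j$ lies in $[0,\bar p_j]$, and we let $\bar P=\max_j\bar p_j$.

At each time period $t=1,\ldots,\tau$, at most one customer arrives, with itinerary $j_t$ and reservation price $q_t$. Throughout the paper, customers at different time periods are independent. Given $j_t$, the reservation price has a density whose total variation on the real line is at most $V$. The linear and exponential demand functions satisfy this assumption.

The customer requests the fractional amount $d_t=\theta(\xi_t)$, where $\xi_t=q_t-p_{j_t}$. We use the smoothing function from the experiments of Kunnumkal and Topaloglu (2010). For a parameter $\zeta>0$, it is $\theta(z)=\frac12e^{\zeta z}$ for $z\le0$ and $\theta(z)=1-\frac12e^{-\zeta z}$ for $z>0$. Its derivative is $\dot\theta=\zeta\min\{\theta,1-\theta\}\le\zeta/2$.

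The perturbations $\alpha_{it}$ are uniform on $[0,\epsilon]$ and independent of each other and of the customers. We allow $\epsilon=0$. Starting from the capacities $x_1\ge0$, the sales and the remaining capacities are
$$u_t=\min\Big\{d_t,\ \min_{i\in\mathcal L_{j_t}}\{x_{it}+\alpha_{it}\}\Big\},\qquad x_{t+1}=x_t+\alpha_t-u_t\,a_{j_t},\tag{1}$$
with $u_t=0$ if no customer arrives. The total sales of itinerary $j$ are $s_j=\sum_{t:j_t=j}u_t$. The goal is to maximize $f(p)=\mathbb E\{\sum_jp_js_j\}$ over $p\in[0,\bar p]$.

A time period with a customer is *free* if $d_t$ is strictly smaller than the inner minimum in (1). Otherwise, it is *bound* at a leg $i_t$ that attains the inner minimum. We break ties in favor of a leg at which an earlier time period was bound, and then by the index of the leg. Ties have probability zero when $\epsilon>0$.

The marginal values $b_t$ of the capacities are computed backwards from $b_{\tau+1}=0$. We have $b_t=b_{t+1}$, except that at a bound time period one entry is replaced according to
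$$b_{i_t,t}=p_{j_t}-\sum_{l\in\mathcal L_{j_t}\setminus\{i_t\}}b_{l,t+1}.\tag{2}$$
The stochastic gradient $G$ has the entries
$$G_j=s_j-\sum_{t\text{ free}:\ j_t=j}\dot\theta(\xi_t)\,\big(p_j-a_j^\top b_{t+1}\big).\tag{3}$$
For $\epsilon>0$, these are recursions (5)-(8) of Kunnumkal and Topaloglu (2010). Their algorithm is the following, where $\Pi$ is the projection on $[0,\bar p]$.

**Algorithm 1** Choose $p^1\in[0,\bar p]$. For $k=1,2,\ldots$, compute the stochastic gradient $G^k$ at prices $p^k$ from a new simulation and set $p^{k+1}=\Pi(p^k+\sigma^kG^k)$.

Their implementation uses $p^1=\bar p/2$ and $\sigma^k=200/(400+k)$.

We call $\omega=\{(j_t,\xi_t,\alpha_t):t=1,\ldots,\tau\}$ a *path*. The path alone determines the sales and the free and bound time periods. Hence we can write $G=\Gamma(p,\omega)$, where $\Gamma$ is affine in $p$. Changing a price translates a density, so the laws of the path under prices $p$ and $p'$ satisfy
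$$\|\mathbb P_p-\mathbb P_{p'}\|_{L^1}\le\tau V\,\|p-p'\|_\infty.\tag{4}$$

**Lemma 1** *For every $\epsilon\ge0$, the function $f$ is differentiable, $\nabla f(p)=\mathbb E\{G\}$ and $\|\nabla f(p)\|_\infty\le\tau+V\bar P\tau^2$ for all $p\in[0,\bar p]$.*

**Proof** Fix the itineraries and the perturbations. Each $u_t$ is a Lipschitz function of the vector $\xi$, so all of them are differentiable at almost every $\xi$. At such a point, any argument that attains the minimum in (1) has the same gradient as $u_t$, because its difference from $u_t$ is nonnegative and vanishes there. Thus $du_t=\dot\theta(\xi_t)\,d\xi_t$ at free time periods and $du_t=dx_{i_t,t}$ at bound ones. Backward induction with (2) gives
$$\sum_{t'\ge t}p_{j_{t'}}du_{t'}=b_t^\top dx_t+\sum_{t'\ge t\text{ free}}\big(p_{j_{t'}}-a_{j_{t'}}^\top b_{t'+1}\big)\,\dot\theta(\xi_{t'})\,d\xi_{t'}.$$
Since $\xi$ has a density, $G$ is the gradient of the revenue with probability one. The revenue is locally Lipschitz in $p$ uniformly over the samples, so dominated convergence gives $\nabla f=\mathbb E\{G\}$. Finally, $s_j\le\tau$ and the revenue is at most $\bar P\tau$, so (4) gives the bound. $\Box$

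The true gradient is therefore always polynomial in $\tau$. Any exponential growth of $G$ is noise.

## 2 Divisibility of the Marginal Values

The *ring* is the network with legs $1,\ldots,4$ and itineraries $1,\ldots,4$ in which itinerary $j$ uses every leg except leg $j$. It describes a flight that circles four cities, with passengers who ride three consecutive legs.

Suppose that all four prices equal $r>0$, and let $w_t=\mathbf 1-3b_t/r$. Then $w_{\tau+1}=\mathbf 1$. By (2), a bound time period replaces entry $i_t$ by the negative of the sum of the other two entries in $\mathcal L_{j_t}$. Moreover, (3) becomes
$$G_j=s_j-\frac r3\sum_{t\text{ free}:\ j_t=j}\dot\theta(\xi_t)\,a_j^\top w_{t+1}.\tag{5}$$
A *pattern* is a run of six consecutive bound time periods whose pairs $(j_t,i_t)$ are, in chronological order,
$$(4,1),\ (1,2),\ (4,3),\ (3,4),\ (2,1),\ (1,3).$$
We let $N$ be the largest number of disjoint patterns in the path.

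**Lemma 2** *On the ring with equal prices, we have $|w_{i1}|\ge2^N$ for every leg $i$, and $|a_j^\top w_1|\ge2^N$ for at least one itinerary $j$.*

**Proof** The entries of $w_t$ are integers. They are all congruent to one modulo three, because this holds at $\tau+1$ and $-1-1\equiv1$. A common divisor of the entries is also preserved by each replacement.

Now move backwards through a pattern, starting from an arbitrary vector $(v,z,v',y)$. The six replacements give
$$\begin{aligned}(v,z,-z-y,y)&\to(z,z,-z-y,y)\to(z,z,-z-y,-2z)\to(z,z,-2z,-2z)\\&\to(z,4z,-2z,-2z)\to(-2z,4z,-2z,-2z).\end{aligned}$$
If the entries were multiples of $2^k$, then they are now multiples of $2^{k+1}$. Hence every entry of $w_1$ is a multiple of $2^N$, and it is nonzero by the congruence.

Each $a_j^\top w_1$ is also a multiple of $2^N$. These four numbers add up to $3\sum_iw_{i1}$, which is nonzero because $\sum_iw_{i1}\equiv1$ modulo three. $\Box$

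## 3 Exponential Growth of the Stochastic Gradients

In this section, one customer arrives at each time period of the ring. Her itinerary is uniformly distributed, and her reservation price is exponential with mean one. All prices equal $r>0$ and each leg has capacity $\beta\tau$. With $\mu=\mathbb E\{\theta(q_t-r)\}$, the expected demand for a leg is $3\mu/4$ per time period. The perturbations supply $\epsilon/2$ per time period on average.

**Proposition 3** *Fix $\zeta>0$ and $r>0$.*

*(a) If $0<\beta<3\mu/4$, then there are $c,C,\epsilon_0>0$, depending only on $\zeta$, $r$ and $\beta$, such that for all $\epsilon\in(0,\epsilon_0]$ and all $\tau$,*
$$\mathbb P\big\{\|G\|_\infty\ge e^{c\tau}\big\}\ge1-Ce^{-c\epsilon^2\tau}.$$

*(b) There are $c,\epsilon_0>0$, depending only on $\zeta$ and $r$, with the following property. If $\epsilon\in(0,\epsilon_0]$ and $\Delta\ge0$ are fixed and $|\beta-(3\mu/4-\epsilon/2)|\le\Delta/\sqrt\tau$, then*
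$$\liminf_{\tau\to\infty}\ \mathbb P\big\{\|G\|_\infty\ge e^{c\sqrt\tau}\big\}>0.$$

**Proof** Propositions 11 and 12 in Appendices B and C establish the following four facts. Here and below, $c$ and $C$ are positive constants that may change from line to line.

**(A.1)** In the setting of part (a), $\mathbb P\{N\ge c\tau\}\ge1-Ce^{-c\epsilon^2\tau}$.

**(A.2)** In the setting of part (b), $\liminf_{\tau}\mathbb P\{N\ge c\sqrt\tau\}>0$.

**(A.3)** In the setting of part (a), $\mathbb P\{N\ge c\tau\}\ge\epsilon^4e^{-C\sqrt\tau\log\tau}$ for all $\tau\ge C$.

**(A.4)** For every $n\ge0$, $\mathbb P\{N\ge n,\ \|G\|_\infty\le2^{n/2}\}\le C\,2^{-n/2}+Ce^{-c\beta\tau}$.

Part (a) follows from (A.1) and (A.4) with $n=c\tau$. Part (b) follows from (A.2) and (A.4) with $n=c\sqrt\tau$. $\Box$

In part (a), a sample path is almost certain to give an exponentially large gradient once $\epsilon^2\tau$ is large. Part (b) shows that the explosion also occurs at market clearing prices. The next result shows that exponential noise does not require exact symmetry, and that it survives extremely small perturbations.

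**Proposition 4** *Fix $\zeta>0$, $r>0$ and $0<\beta<3\mu/4$. There are $c,C,\delta,\epsilon_0>0$ with the following property. Take any network that contains the ring, with capacity $\beta\tau$ on the legs of the ring. Suppose that at each time period, each itinerary of the ring has arrival probability at least $(1-\delta)/4$ and an exponential reservation price with mean one. If $p_1,\ldots,p_4\in[r,r+\delta]$, $\tau\ge C$ and $e^{-c\tau}\le\epsilon\le\epsilon_0$, then $\mathbb E\{\|G\|_\infty\}\ge e^{c\tau}$.*

**Proof** For $p\in\Re^4$, let $\phi(p)$ be the expectation of $\|\Gamma(p,\omega)\|_\infty$ when the path $\omega$ is drawn from the symmetric ring at the common price $r$. By (A.3) and (A.4), there are $c',c''>0$ such that $\phi(r\mathbf 1)\ge e^{c'\tau}$ whenever $e^{-c''\tau}\le\epsilon\le\epsilon_0$ and $\tau$ is large.

The function $\phi$ is convex, since $\Gamma$ is affine in $p$. It is invariant under permutations of the prices, since relabeling the legs and the itineraries together preserves the law of the path. Thus $\phi(p)\ge\phi(r'\mathbf 1)$, where $r'\ge r$ is the average of the four prices. By (5), $\Gamma(r'\mathbf 1,\omega)-s=(r'/r)(\Gamma(r\mathbf 1,\omega)-s)$. It follows that $\phi(p)\ge e^{c'\tau}-2\tau$.

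In the given network, the density of $(j_t,\xi_t)$ at $(j,z)$ with $j\le4$ and $z\ge-r$ is at least $\frac14(1-\delta)e^{-z-p_j}$. This is at least $(1-\delta)e^{-\delta}$ times the density in the symmetric ring. On paths that contain only customers of the ring, $(G_1,\ldots,G_4)=\Gamma(p,\omega)$. Therefore,
$$\mathbb E\{\|G\|_\infty\}\ge\big[(1-\delta)e^{-\delta}\big]^\tau\,\big(e^{c'\tau}-2\tau\big),$$
and the result follows by taking $\delta$ small. $\Box$

## 4 Failure of the Stochastic Approximation Algorithm

We now show that the noise can keep Algorithm 1 away from all good prices. The instance adds a lucrative advance purchase itinerary to the ring. The customers of the ring are nearly insensitive to its capped fares, which keeps these fares equal to each other during the algorithm. The step sizes below include those of Kunnumkal and Topaloglu (2010).

**Proposition 5** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0]$, $\zeta>0$, $\gamma>0$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, some instance with four legs, five itineraries, at most $2n$ time periods and time dependent arrival probabilities has the following behavior. If $p^1=\bar p/2$ and $\sigma^k\ge\gamma/k$ for all $k$, then*
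$$\mathbb P\Big\{f(p^k)\le\delta\max_{p\in[0,\bar p]}f(p)\ \text{ for all }2\le k\le e^{cn}\Big\}\ge1-e^{-cn}.$$
*The upper bounds $\bar p$ do not depend on $n$.*

**Proof** Let $c_1\le1/8$ and $\epsilon_0$ be the constants in Proposition 11(a) for $\rho=\mu=1/2$ and $\beta=1/4$. Each leg of the ring has capacity $n/4$.

The first $n_0=\lfloor c_1\epsilon n\rfloor$ time periods each bring a customer for a fifth itinerary, labeled 0, that uses only leg 1. Her reservation price is uniform on $[0,\Lambda]$, and $\bar p_0=\Lambda=8(1+1/\zeta)/(c_1\epsilon\delta)$. The remaining $n$ time periods each bring a customer for a uniformly chosen itinerary of the ring. Her reservation price is exponential with mean $e^n$, and $\bar p_1=\cdots=\bar p_4=1$. The first $n_0+\lfloor n/8\rfloor$ time periods are always free.

Consider an iteration at which $p_0$ is arbitrary and the prices of the ring share a value $r\in\{1/2,1\}$. We bound the two parts of the gradient separately.

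*The price of itinerary 0.* After time period $n_0$, every capacity is within $c_1\epsilon n$ of $n/4$. For large $n$, the requests of the ring satisfy $\mathbb P\{d_t\ge1/2\}\ge1/2$ and $\mathbb E\{d_t\}\ge1/2$. By Proposition 11(a) and Lemma 2, applied to the last $n$ time periods, there is $c_2>0$ such that
$$|b_{1,n_0+1}|\ge(2^{c_2n}-1)/6$$
with probability at least $1-Ce^{-c_2\epsilon^2n}$. By (3),
$$G_0=s_0-(p_0-b_{1,n_0+1})\sum_{t\le n_0}\dot\theta(\xi_t),$$
and each term of the sum is at least $\zeta e^{-\zeta\Lambda}/2$. On this event, $|G_0|\ge e^{c_2n/2}$ for large $n$.

*The prices of the ring.* Except with probability $Ce^{-cn}$, all reservation prices of the ring exceed $n^2$, and each of its itineraries is requested at least $n/50$ times during its first $\lfloor n/8\rfloor$ time periods. In that case, $s_j\ge n/100$ and $\dot\theta(\xi_t)\le\zeta e^{-\zeta(n^2-1)}$. Each replacement at most doubles $\|w_t\|_\infty$, so $\|w_t\|_\infty\le2^n$. Then (5) gives $G_j\ge n/100-1$ for $j=1,\ldots,4$ and large $n$.

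Suppose that both events occur at each of the first $e^{cn}$ iterations. For $c$ small and $n$ large, a union bound shows that this has probability at least $1-e^{-cn}$. The first iteration moves the prices of the ring to one, and they stay there. At each iteration, $\sigma^k|G_0^k|\ge\Lambda$, so $p_0^{k+1}\in\{0,\Lambda\}$.

It remains to compare revenues. The ring earns at most $n$. Itinerary 0 earns nothing at price zero, and at price $\Lambda$ it earns at most $n_0\int_{-\infty}^0\theta(z)\,dz=n_0/(2\zeta)$ in expectation. Hence $f(p^k)\le(1+1/\zeta)\,n$. At price $\Lambda/2$, itinerary 0 alone earns $n_0\Lambda/4\ge(1+1/\zeta)\,n/\delta$ in expectation. $\Box$

The same comparison holds for the revenues without smoothing, where itinerary 0 earns nothing at either endpoint and $n_0\Lambda/4$ at the midpoint. There is no conflict with the convergence theorem of Kunnumkal and Topaloglu (2010), which fixes the instance and lets $k\to\infty$.

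## 5 Polynomial Bounds on the Stochastic Gradients

The explosion needs both the perturbations and an itinerary with at least three legs.

**Proposition 6** *For every path and every $p\in[0,\bar p]$, we have $\|G\|_1\le\tau(1+\zeta D\bar P/2)$, where we can take*

*(a) $D=2\tau$ if every itinerary uses at most two legs, for any $\epsilon\ge0$;*

*(b) $D=2^{|\mathcal L|}$ if $\epsilon=0$, for any network;*

*(c) $D=2|\mathcal L|^2$ if $\epsilon=0$ and the incidence matrix of the network is totally unimodular.*

**Proof** Fix the path. By (3), it is enough to show that at every free time period and for every real vector $p$,
$$|p_{j_t}-a_{j_t}^\top b_{t+1}|\le D\,\|p\|_\infty.\tag{6}$$

In case (a), the sum in (2) has at most one term. Hence $\|b_t\|_\infty\le\|b_{t+1}\|_\infty+\|p\|_\infty$, and (6) follows.

Now let $\epsilon=0$. Call a leg *closed* from the first time period that is bound at it. A closed leg has zero capacity. By the tie breaking rule, every later request that uses a closed leg is bound at a closed leg. Hence the itinerary of a free time period uses no closed leg, and the itinerary that closes a leg uses no leg that was closed earlier.

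If leg $i$ is not closed before time period $t$, then $b_{it}=b_{i1}$, since no earlier time period replaces this entry. It follows that $a_{j_t}^\top b_{t+1}=a_{j_t}^\top b_1$ at every free time period. By (2), it also follows that $a_{j_t}^\top b_1=p_{j_t}$ at every time period that closes a leg.

The entries of $b_1$ vanish on the legs that are never closed. Thus, its remaining entries solve a triangular system with unit diagonal, whose matrix is a submatrix of the incidence matrix. Back substitution gives $\|b_1\|_1\le(2^{|\mathcal L|}-1)\|p\|_\infty$, which proves (b). In case (c), the inverse of this submatrix has entries in $\{0,\pm1\}$, so $\|b_1\|_1\le|\mathcal L|^2\|p\|_\infty$. $\Box$

On the ring, part (b) gives $\|G\|_1\le\tau(1+8\zeta\bar P)$, and the gradient remains unbiased by Lemma 1. Part (a) covers the hub and spoke networks in the experiments of Kunnumkal and Topaloglu (2010), so the explosion could not have appeared there.

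These bounds give finite time guarantees. Let $B_G=\tau(1+\zeta D\bar P/2)$ and $H=\tau\zeta D/2+\tau VB_G$. The residual $\operatorname{Res}(p)=2H\,\|p-\Pi(p+\nabla f(p)/(2H))\|$ vanishes exactly at the Kuhn Tucker points. The proof of the next result uses the argument of Davis and Drusvyatskiy (2018).

**Proposition 7** *In each case of Proposition 6, $K$ iterations of Algorithm 1 with the constant step size $\sigma=\sqrt{\bar P\tau/(HK)}\,/B_G$ satisfy*
$$\frac1K\sum_{k=1}^K\mathbb E\{\operatorname{Res}(p^k)^2\}\le18\,B_G\sqrt{H\bar P\tau/K}.$$

**Proof** By (6), $\|\Gamma(p,\omega)-\Gamma(p',\omega)\|_1\le(\tau\zeta D/2)\|p-p'\|_\infty$. Together with (4) and Lemma 1, this shows that $\nabla f$ is Lipschitz on $[0,\bar p]$ with modulus $H$.

Let $\Phi(p)=\max_{z\in[0,\bar p]}\{f(z)-H\|z-p\|^2\}$, with maximizer $\hat p$. We have $0\le\Phi\le\bar P\tau$ on $[0,\bar p]$, and
$$\nabla f(p)^\top(\hat p-p)\ge f(\hat p)-f(p)-\tfrac H2\|\hat p-p\|^2\ge\tfrac H2\|\hat p-p\|^2.$$
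Since the projection is nonexpansive, $\Phi(p^{k+1})\ge f(\hat p^k)-H\|p^k+\sigma G^k-\hat p^k\|^2$. Taking expectations gives
$$\mathbb E\{\Phi(p^{k+1})\}\ge\mathbb E\{\Phi(p^k)\}+\sigma H^2\,\mathbb E\{\|\hat p^k-p^k\|^2\}-H\sigma^2B_G^2.$$
Summing over $k$, the average of $H^2\,\mathbb E\{\|\hat p^k-p^k\|^2\}$ is at most $2B_G\sqrt{H\bar P\tau/K}$. The optimality condition $\hat p=\Pi(p+\nabla f(\hat p)/(2H))$ gives $\operatorname{Res}(p)\le3H\|\hat p-p\|$. $\Box$

## 6 Conclusions

We showed that the capacity perturbations used to make a revenue simulation differentiable can make its gradients exponentially large. Four legs and itineraries with three legs are enough, whereas itineraries with at most two legs are always safe. Under our assumptions on the reservation prices, the perturbations are not needed for unbiasedness. Dropping them and breaking ties in favor of closed legs gives gradients that are linear in the horizon on any fixed network.

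Our results are theoretical. The constants in the lower bounds are small and not optimized, and we do not determine the horizon at which the explosion becomes visible in practice. The bound without perturbations is exponential in the number of legs for general networks, and we leave its tightness open.

## References

Burger, L., Kofler, A., Heinrich, L. and Gerland, U. (2026), Gradient estimators for parameter inference in discrete stochastic kinetic models, arXiv:2604.02121.

Davis, D. and Drusvyatskiy, D. (2018), Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions, arXiv:1802.02988.

Dupuis, P. and Ishii, H. (1991), 'On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications', *Stochastics and Stochastics Reports* **35**, 31–62.

Furstenberg, H. (1963), 'Noncommuting random products', *Transactions of the American Mathematical Society* **108**, 377–428.

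He, Z. (2026), Simulation-optimization of systems of optimizers: Exploiting the inner optimization's geometry, arXiv:2608.18129.

Kunnumkal, S. and Topaloglu, H. (2010), 'A stochastic approximation algorithm for making pricing decisions in network revenue management problems', *Journal of Revenue and Pricing Management* **9**.

Kunnumkal, S. and Topaloglu, H. (2011), 'A stochastic approximation algorithm to compute bid prices for joint capacity allocation and overbooking over an airline network', *Naval Research Logistics* **58**.

Lea, D. J., Allen, M. R. and Haine, T. W. N. (2000), 'Sensitivity analysis of the climate of a chaotic system', *Tellus A* **52**, 523–532.

Metz, L., Freeman, C. D., Schoenholz, S. S. and Kachman, T. (2021), Gradients are not all you need, arXiv:2111.05803.

Meyn, S. P. and Tweedie, R. L. (1993), *Markov Chains and Stochastic Stability*, Springer, London.

Parmas, P., Rasmussen, C. E., Peters, J. and Doya, K. (2018), PIPPS: Flexible model-based policy search robust to the curse of chaos, *in* 'Proceedings of the 35th International Conference on Machine Learning'.

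Topaloglu, H. (2008), 'A stochastic approximation method to compute bid prices in network revenue management problems', *INFORMS Journal on Computing* **20**(4), 596–610.

van Ryzin, G. and Vulcano, G. (2008), 'Simulation-based optimization of virtual nesting controls for network revenue management', *Operations Research* **56**(4), 865–880.

## A Appendix: Proposition 8

In Appendices A and B, we work on the ring with one customer per time period and uniformly distributed itineraries. The requests $d_t\in(0,1)$ are independent, identically distributed and independent of the itineraries, with $\mathbb P\{d_t\ge1/2\}\ge\rho>0$. In Section 3, we can take $\rho=e^{-r}$. For $x\in\Re^4$, we write $\bar x$ for the average of the entries, $m(x)$ for the smallest entry and $x^\circ=x-\bar x\mathbf 1$.

**Proposition 8** *There are $c_0,c,C,\epsilon_0>0$, depending only on $\rho$, with the following property. If $\epsilon\in(0,\epsilon_0]$ and $\|x_1\|_1\le c_0\epsilon n$, then the first $n$ time periods contain at least $cn$ disjoint patterns with probability at least $\max\{1-Ce^{-c\epsilon^2n},\ c-Ce^{-cn}\}$.*

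We combine a drift condition with a steering argument, in the standard manner of Meyn and Tweedie (1993). Let $\kappa=\rho/7680$ and
$$Q(x)=\|x^\circ\|^2+2\,m(x)^2+\kappa\|x\|_1^2.$$

**Lemma 9** *If $(16/\rho+2)\,\epsilon\le1/2$, then $\mathbb E\{Q(x_{t+1})\mid x_t=x\}\le Q(x)-\kappa\epsilon\|x\|_1+C_1\epsilon^2$, where $C_1$ depends only on $\rho$.*

**Proof** Let $y=x+\alpha_t$. We have $\mathbb E\{\|y^\circ\|^2\}=\|x^\circ\|^2+\epsilon^2/4$, $m(y)\le m(x)+\epsilon$ and $\mathbb E\{\|y\|_1^2\}\le\|x\|_1^2+4\epsilon\|x\|_1+16\epsilon^2$. Hence
$$\mathbb E\{Q(y)\}\le Q(x)+4\epsilon\,m(x)+4\kappa\epsilon\|x\|_1+19\epsilon^2.$$

Now fix $y$ and $d_t$. Let $k$ be a leg with $y_k=m(y)$, and let $y'$ be the smallest of the other three entries. Define
$$v=\min\{d_t,m(y)\},\qquad z=\min\{d_t,y'\}-v,\qquad g=\bar y-m(y),$$
and note that $g\ge3z/4$. The sale is $v$ for each itinerary $j\ne k$, and it is $v+z$ for itinerary $k$. We sum the change in each term of $Q$ over the four itineraries.

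A sale $u$ of itinerary $j$ changes $\|y^\circ\|^2$ by $2u(y_j-\bar y)+3u^2/4$. Using $(v+z)^2\le3v^2+3z^2/2$, $z\le4g/3$ and $v\le m(y)$, these changes add up to
$$-2zg+\tfrac94v^2+\tfrac34(v+z)^2\le-\tfrac12zg+\tfrac92v\,m(y).$$
Each itinerary $j\neq k$ lowers $m(y)$ by $v$, and hence lowers $2m(y)^2$ by at least $2v\,m(y)$. Itinerary $k$ does not raise it. A sale $u\ge v$ lowers $\|y\|_1^2$ by at least $3u\|y\|_1$, because $3u\le\|y\|_1$.

Averaging over the itineraries and using $y\ge x$, we obtain
$$\mathbb E\{Q(x_{t+1})\}-Q(x)\le\big(4\epsilon-\tfrac38\mathbb E\{v\}\big)m(x)+\kappa\big(4\epsilon-3\mathbb E\{v\}\big)\|x\|_1-\tfrac18\mathbb E\{zg\}+19\epsilon^2.\tag{7}$$

**Case 1.** If $m(x)\ge16\epsilon/\rho$, then $\mathbb E\{v\}\ge16\epsilon$, and (7) gives the result.

**Case 2.** If $m(x)<16\epsilon/\rho$, then $m(y)\le(16/\rho+1)\epsilon$ and $g\ge\|x\|_1/4-C\epsilon$. Each of the six pairs of entries of $y$ is within $\epsilon/24$ with probability at most $1/12$. So with probability at least $\rho/2$, no pair is that close and $d_t\ge1/2$. On this event, $z\ge\epsilon/24$. Since $zg$ is always nonnegative,
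$$\tfrac18\mathbb E\{zg\}\ge\frac{\rho\epsilon}{384}\Big(\frac{\|x\|_1}4-C\epsilon\Big)\ge5\kappa\epsilon\|x\|_1-C\epsilon^2.$$
The first two terms in (7) add up to at most $C\epsilon^2+4\kappa\epsilon\|x\|_1$, and the result follows. $\Box$

Let $B=\lceil2C_1/\kappa\rceil$ and $\ell=4B+6$. We call a state *low* if $\|x\|_1\le B\epsilon$.

**Lemma 10** *Suppose that $(B+4\ell)\epsilon<1/2$. Starting from any low state, the last six of the next $\ell$ time periods form a pattern with probability at least $c>0$, where $c$ depends only on $\rho$.*

**Proof** We require all $\ell$ requests to be at least $1/2$, so that all $\ell$ time periods are bound. Measuring capacity in units of $\epsilon$, the perturbations lie in $[0,1]$. We first prescribe itineraries and perturbations that produce the pattern.

We devote $B$ time periods to each leg $i$ in turn. At each of them, we choose an itinerary that uses $i$ and let $h=\min\{x_i,1\}$. We add $h$ to the other two legs of this itinerary and nothing to the remaining legs. The sale is at least $h$, so $x_i$ falls by at least $h$ and no entry rises. After $4B$ time periods, the state is zero.

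At step $k=1,\ldots,6$ of the pattern, we choose the required itinerary. We add nothing to the leg that has to be binding and $2^{k-6}$ to every other leg. Before this step, all entries are at most $2^{k-6}-2^{-5}$. Hence the required leg has the smallest capacity, by a margin of at least $1/32$.

The map $y\mapsto y-a_j\min_{i\in\mathcal L_j}y_i$ is Lipschitz with modulus two in the maximum norm. If every perturbation is within $\eta=2^{-\ell-6}$ of its prescribed value, then every perturbed capacity is within $2^\ell\eta=1/64$ of its prescribed value, with strict inequality. The pattern therefore still occurs. All of these requirements hold with probability at least $(\rho\eta^4/4)^\ell$. $\Box$

We now prove Proposition 8. Choose $\epsilon_0$ so that both lemmas apply. The function $F=\sqrt Q$ is Lipschitz and satisfies $F(x)\le2\|x\|_1$. If $x_t$ is not low, then Lemma 9 and the concavity of the square root give
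$$\mathbb E\{F(x_{t+1})\mid x_t\}\le F(x_t)-\frac{\kappa\epsilon\|x_t\|_1}{4F(x_t)}\le F(x_t)-\frac{\kappa\epsilon}8.$$
If $x_t$ is low, then $F(x_{t+1})\le2(B+4)\epsilon$. Let $Y_t$ count the low states among $x_1,\ldots,x_t$, and let $C_2=2(B+4)+\kappa/8$. Then
$$Z_t=F(x_{t+1})+\kappa\epsilon t/8-C_2\,\epsilon\,Y_t$$
is a supermartingale whose increments are bounded by a constant depending only on $\rho$.

Take $c_0=\kappa/64$, so that $Z_0\le\kappa\epsilon n/32$, and let $\nu=\kappa/(16C_2)$. If $Y_n\le\nu n$, then $Z_n-Z_0\ge\kappa\epsilon n/32$. By Azuma's inequality, this has probability at most $e^{-c\epsilon^2n}$. Also, $\mathbb E\{Z_n\}\le Z_0$ gives $\mathbb E\{Y_n\}\ge3\nu n/2$. Since $Y_n\le n$, we obtain
$$\mathbb P\{Y_n>\nu n\}\ge\max\{1-e^{-c\epsilon^2n},\ \nu/2\}.$$

Start a trial of $\ell$ time periods whenever the state is low and no trial is in progress. If $Y_n>\nu n$, then at least $\nu n/\ell-1$ trials are completed within the first $n$ time periods. By Lemma 10, each trial contains a pattern with conditional probability at least a constant. By Azuma's inequality, the probability that this many trials are completed but contain fewer than $cn$ patterns is at most $Ce^{-cn}$, for $c$ small enough. This proves Proposition 8. $\Box$

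## B Appendix: Proposition 11

**Proposition 11** *(a) Suppose that $\mathbb E\{d_t\}\ge\mu$ and $0<\beta<3\mu/4$. There are $c_1,c,C,\epsilon_0>0$, depending only on $\rho$, $\mu$ and $\beta$, such that if $\epsilon\in(0,\epsilon_0]$ and $\|x_1-\beta\tau\mathbf 1\|_\infty\le c_1\epsilon\tau$, then $\mathbb P\{N\ge c\tau\}\ge1-Ce^{-c\epsilon^2\tau}$. In particular, (A.1) holds.*

*(b) Statements (A.2) and (A.3) hold.*

**Proof** Define the random walk $S_t=x_1+\sum_{t'<t}(\alpha_{t'}-d_{t'}a_{j_{t'}})$, and let $T$ be the first time that $m(S_t)\le1$. All time periods before $T$ are free, so $x_t=S_t$ for $t\le T$ and
$$\|x_T\|_1\le4+4\|S_T^\circ\|.\tag{8}$$
By symmetry, $S_t^\circ$ is a martingale with bounded increments. The average $\bar S_t$ has drift $\epsilon/2-\frac34\mathbb E\{d_t\}$.

*Part (a).* Let $\beta'=(\beta+3\mu/4)/2$ and fix $\lambda\in(\beta/\beta',1)$. Let $t_1=\lceil\lambda\tau\rceil+1$ and $n=\tau+1-t_1$. For small $\epsilon_0$ and $c_1$, the drift is at most $-\beta'$ and $\mathbb E\{\bar S_{t_1}\}\le-c\tau$. Hence $\bar S_{t_1}\le0$, and so $T\le t_1$, with probability at least $1-e^{-c\tau}$.

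For small $c_1$, the maximal form of Azuma's inequality gives $\max_{t\le t_1}\|S_t^\circ\|\le c_0\epsilon n/8$ with probability at least $1-Ce^{-c\epsilon^2\tau}$. We may assume that $c_0\epsilon n\ge8$, since otherwise the claim is trivial for large $C$. Then (8) gives $\|x_T\|_1\le c_0\epsilon n$. We apply Proposition 8 to the $n$ time periods starting at the stopping time $T$.

*Statement (A.2).* Let $n=\lceil\sqrt\tau\rceil$. By Donsker's theorem, the rescaled process $(S_t-\mathbb E\{S_t\})/\sqrt\tau$ converges to a Brownian motion $W$ on $[0,1]$. Its covariance is nonsingular because $\epsilon>0$. Therefore the open event
$$\Big\{\max_{0\le t\le1}\|W_t^\circ\|<c_0\epsilon/8,\ \ \bar W_1<-\Delta-2\Big\}$$
has positive probability.

We have $x_1^\circ=0$ and $\mathbb E\{\bar S_{\tau+1-n}\}\le\Delta\sqrt\tau+n$. So with probability bounded away from zero for large $\tau$, we have $T\le\tau+1-n$ and $\|S_T^\circ\|\le c_0\epsilon n/8$. By (8) and Proposition 8, the conditional probability that $N\ge cn$ then tends to one.

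*Statement (A.3).* We steer the state to within $O(\epsilon)$ of zero, taking $\epsilon_0\le0.1$ and $\tau$ large. By Doob's inequality, there is $C_0\ge1$ such that $\max_{t\le\tau+1}\|S_t^\circ\|\le C_0\sqrt\tau$ with probability at least $3/4$. Let $T'$ be the first time that $\bar S_t\le6C_0\sqrt\tau$. With probability at least $1/2$, we have $T'\le t_1$ and the bound on $S_t^\circ$ holds up to $T'$. On this event, $x_{T'}=S_{T'}$.

Any $x\in\Re^4$ equals $\sum_jh_ja_j$ with $h_j=\bar x/3-x_j^\circ$. For $x_{T'}$, these coefficients lie in $[C_0\sqrt\tau-1,\ 3C_0\sqrt\tau]$. Let $n_j=\lfloor4h_j/3\rfloor$ and $n'=\sum_jn_j=O(\sqrt\tau)$, so that $h_j/n_j\in[0.75,0.76]$.

For each $j$, we prescribe $n_j-1$ requests for itinerary $j$, with sizes within $1/(100n')$ of $h_j/n_j$. We also require all perturbations during these time periods to be at most $1/(100n')$. The density of $d_t$ is bounded below on $[0.6,0.9]$, so these requirements have probability at least $e^{-C\sqrt\tau\log\tau}$. The requests are served in full and leave a state $\sum_jh_j'a_j$ with every $h'_j\in[0.7,0.8]$.

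Next, we prescribe one request for each itinerary $j$, with size in $[h_j'-\epsilon,h_j']$. This has conditional probability at least $c\epsilon^4$. These requests are also served in full and leave at most $7\epsilon$ on each leg. At least $(1-\lambda)\tau/2$ time periods remain. By the second bound in Proposition 8, they contain at least $c\tau$ disjoint patterns with conditional probability at least a constant that does not depend on $\epsilon$. $\Box$

## C Appendix: Proposition 12

Lemma 2 shows that some terms in (5) are large. The next result shows that the other terms are unlikely to cancel them.

**Proposition 12** *In the setting of Section 3 with $\epsilon>0$, statement (A.4) holds with constants that depend only on $\zeta$ and $r$.*

**Proof** By Lemma 2 and a union bound, it is enough to fix $j$ and bound the probability that $|a_j^\top w_1|\ge2^n$ and $|G_j|\le2^{n/2}$.

Let $h=\lfloor\beta\tau/2\rfloor$. The first $2h$ time periods are always free. Call $k\le h$ *good* if
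$$j_{2k-1}=j_{2k}=j\qquad\text{and}\qquad-r<\xi_{2k-1}<0<\xi_{2k}<1.$$
These events are independent and have the same positive probability. Hence a good index exists except with probability $Ce^{-c\beta\tau}$.

Condition on $k$ being the first good index, and write $d=d_{2k-1}$ and $d'=d_{2k}$. The pair $(d,d')$ is then independent of the perturbations and of the customers at the other time periods. It has a bounded density on the unit square, because $\dot\theta$ is bounded below on $[-r,1]$.

The two requests are for the same itinerary and are served in full. Therefore $x_{2k+1}$, $s_j$, $w_1$ and all the other terms in (5) depend on $(d,d')$ only through $d+d'$. On the other hand,
$$\dot\theta(\xi_{2k-1})+\dot\theta(\xi_{2k})=\zeta(1+d-d')\qquad\text{and}\qquad w_{2k}=w_{2k+1}=w_1.$$
Thus,
$$G_j=X-\frac{r\zeta}3\,(a_j^\top w_1)\,(d-d'),$$
where $X$ and $a_j^\top w_1$ are functions of $d+d'$ and the other random variables.

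If $|a_j^\top w_1|\ge2^n$ and $|G_j|\le2^{n/2}$, then $d-d'$ lies in an interval of length at most $6\cdot2^{-n/2}/(r\zeta)$ that is determined by $d+d'$ and the other random variables. The pair $(d+d',d-d')$ has a bounded density on a bounded set, so this event has probability at most $C\,2^{-n/2}$. $\Box$
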